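\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\begin{center}
{\bf \Large Can a ROC Model Be Tested Exactly?}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Goodness-of-fit tests for parametric receiver operating characteristic
(ROC) curves are usually calibrated approximately. We ask whether they
can be calibrated exactly, given independent samples of fixed sizes
from a continuous marker, and find opposite answers for the beta and
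the binormal model. For the beta model, nine controls and six cases
suffice for a randomized rank test whose $p$-value is exactly uniform
and whose power exceeds its level at every ROC curve outside the
closure of the model. For the two-parameter binormal model, every
exact or unbiased test has power identically equal to its level,
whatever the sample sizes, and whether or not it is based on ranks.
The reason is that the empirical ROC curve is a complete statistic in
this model. Furthermore, the law of the empirical ROC curve of five
controls and two cases identifies any beta curve among all ROC curves.
Six observations fail to do so for almost all parameter values, and no
finite number does so for a binormal curve other than the diagonal.
\end{abstract}

\section{Introduction} \label{sec:introduction}

Whether a marker is meant to signal a disease, a default, or a rainy
day, its receiver operating characteristic (ROC) curve is commonly
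summarized by a member of a two-parameter family. The traditional
choice is the {\em binormal model},
\[
R(p) = \Phi(\mu + \sigma \Phi^{-1}(p)), \qquad \mu \geq 0, \ \sigma > 0,
\]
where $\Phi$ is the standard normal cumulative distribution function
(CDF), with density $\varphi$. Gneiting and Vogel (2018) identify ROC
curves with CDFs on $[0,1]$ and propose the {\em beta model}, in which
$R$ is the beta CDF $B_{\alpha,\beta}$ with $\alpha, \beta > 0$. They
assess both models with a Monte Carlo test, whose $p$-value they
report to be ``very nearly'' uniform under the null hypothesis. Can
this qualifier be removed by a better choice of test?

Specifically, we observe independent samples of $n_0 \geq 1$ {\em
controls}\/ and $n_1 \geq 1$ {\em cases}\/ from continuous CDFs $F_0$
and $F_1$. We call $(n_0,n_1)$ the {\em design}\/ and put $n = n_0 +
n_1$. The null hypothesis comprises all continuous pairs $(F_0,F_1)$
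whose ROC curve belongs to the model. A possibly randomized test at
level $\ell \in (0,1)$ is {\em exact}, or similar, if its rejection
probability equals $\ell$ throughout the hypothesis. It is {\em
unbiased}\/ if this probability is at most $\ell$ under the hypothesis
and at least $\ell$ for all other continuous pairs, and {\em
trivial}\/ if it equals $\ell$ for all continuous pairs.

Beta and binormal fits can be hard to tell apart by eye. Nevertheless,
they behave in opposite ways, as summarized in Table~\ref{tab:summary}.
The last column refers to a related question: Does the distribution of
the empirical ROC curve, at a single finite design, determine the true
curve?

\begin{table}[t]
\caption{Summary of results. Alternatives in the third column are ROC
curves outside the closure of the model. The negative entries in the
last column exclude the diagonal. \label{tab:summary}}
\medskip
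\centering
\small
\begin{tabular}{lccc}
\hline
Model & Nontrivial & Exact rank test with power & Curve identified \\
      & exact test & $> \ell$ at all alternatives & at a finite design \\
\hline
Beta & yes, at $(9,6)$ & yes, at $(9,6)$ & yes, at $(5,2)$ \\
Concave binormal & yes, at $(2,2)$ & never & never \\
Binormal & never & never & never \\
\hline
\end{tabular}
\end{table}

The positive results build on Lehmann (1951), who obtained an unbiased
test of a single ROC curve, the diagonal, by estimating an integrated
square without bias. We combine his device with the Stein
characterization of the beta distribution (Goldstein and Reinert
2013). Ebner and Liebenberg (2021) use a related characterization for
an approximate one-sample test. As regards the negative results,
Mattner (1996) shows that complete order statistics are generic among
smooth parametric models, but this does not decide the matter for any
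given model. We know of no earlier completeness theorem for normal
rank orders.

Identification has been studied in combinatorics, where ROC curves
appear as limits of binary words. H\`an et al.~(2021) show that
piecewise polynomial limits are determined by finitely many pattern
densities, and Kenyon (2026) finds particular nonpolynomial limits as
unique maximizers of such densities. That differential equations
induce relations among iterated integrals is known from Hakavuori
(2020) and Prei{\ss} (2023). We show that a regular ROC curve is
identified by two cases and finitely many controls if and only if it
solves a linear differential equation with polynomial coefficients.

Section~\ref{sec:theory} describes the law of the empirical ROC curve
and gives this characterization. Section~\ref{sec:models} contains the
results for the beta and binormal models, Section~\ref{sec:examples}
has two examples, and Section~\ref{sec:discussion} discusses scope and
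open problems. The longer proofs are collected in Appendix~\ref{app}.

\section{Fundamental properties of empirical ROC curves} \label{sec:theory}

The transformation $x \mapsto 1 - F_0(x)$ turns the controls into
standard uniform variables $U_i$ and the cases into variables $V_j$
whose CDF is the ROC curve $R$. We write $V$ for a generic case. As in
Gneiting and Vogel (2018), $R$ is {\em regular}\/ if it has a
continuous, strictly positive density on $(0,1)$.

\subsection{Words and iterated integrals} \label{sec:words}

Sort the $U_i$ and $V_j$ in increasing order and record 0 for a control
and 1 for a case. The resulting word $W$ lists the horizontal and
vertical steps of the empirical ROC curve, and we identify the two. A
{\em rank test}\/ depends on the data through $W$ only.

For absolutely continuous $R$, let $x_0(p) = p$ and $x_1(p) = R(p)$.
For a word $w = i_1 \cdots i_k$ put
\[
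S_w(p,q) = \int_{p < t_1 < \cdots < t_k < q} \dd x_{i_1}(t_1) \cdots \dd x_{i_k}(t_k),
\]
with $S_\varnothing = 1$. If $w$ has $n_0$ zeros and $n_1$ ones, then
\begin{equation} \label{eq:law}
\PP(W = w) = n_0! \, n_1! \, S_w(0,1).
\end{equation}
Splitting the range of integration gives Chen's identity,
\begin{equation} \label{eq:Chen}
S_w(p,r) = \sum_{w = uv} S_u(p,q) \, S_v(q,r), \qquad p \leq q \leq r.
\end{equation}

A functional of $R$ is {\em estimable}\/ at a design if it is the
expectation of a function of $W$. By exchangeability, this covers the
expectation of any function of the comparisons $U_i < U_j$ and $U_i <
V_j$. Since $\PP(U_i < t) = t$, additional controls provide unbiased
estimates of polynomials in the other observations. Consequently, if
$k$ and $P$ are polynomials and
\begin{equation} \label{eq:T}
T(p) = \EE \left[ k(p,V) \, \one\{V \leq p\} \right] + P(p),
\end{equation}
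then $\int_0^1 T(p)^2 \dd p$ is estimable with two cases and finitely
many controls. Indeed, we let a control $U_0$ play the role of $p$ and
multiply two conditionally independent unbiased estimates of $T(U_0)$.

For the binormal model we need the following fact, which we derive
from a theorem of Deneufch\^atel et al.~(2011) in
Appendix~\ref{app:general}.

\begin{lemma} \label{le:Gauss}
Let $g_1, \ldots, g_m$ be distinct normal densities.
\begin{itemize}
\item[(a)] Let the functions $I_w$ on $\real$, indexed by the words in
$\{1, \ldots, m\}$, satisfy $I_\varnothing = 1$ and $I_{wj}' = g_j
I_w$. Then they are linearly independent over the field $\real(x, g_1,
\ldots, g_m)$, on every open interval.
\item[(b)] Let $X' = \sum_j g_j D_j X$ on an open interval, where the
$D_j$ are constant matrices such that all sufficiently long products
of them vanish. If a linear functional annihilates $X(x)$ for all $x$
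in the interval, it annihilates every $D_{j_1} \cdots D_{j_r} X(x)$
there.
\end{itemize}
\end{lemma}

\subsection{Identification at a finite design} \label{sec:twins}

Two distinct ROC curves are {\em twins}\/ at a design if they yield the
same law of $W$. No rank test can tell twins apart. A curve without a
twin is {\em identified}\/ at the design, and then it is identified at
all larger designs.

To construct twins, fix a finite set of designs. Consider polynomials
in noncommuting symbols $e_0$ and $e_1$, and set a monomial to zero
unless its letter counts fit within one of the designs. Write $[A,B] =
AB - BA$, $\ad_i = [e_i, \cdot \,]$, $\ad_w = \ad_{i_1} \cdots
\ad_{i_k}$, and $\omega = [e_0,e_1]$. Let $\fh$ be the span of all
$\ad_w \omega$, that is, the space of the Lie polynomials without
linear term. The operator $Y(p) = \sum_w S_w(0,p) \ad_w$ on $\fh$ is an
invertible solution of
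\begin{equation} \label{eq:Y}
Y' = Y (\ad_0 + R' \ad_1).
\end{equation}
The next lemma adapts the standard first variation argument of
sub-Riemannian geometry (e.g., Le Donne et al.~2013).

\begin{lemma} \label{le:twin}
Let $R$ be regular and let $J \subseteq (0,1)$ be an open interval. If
the vectors $Y(p) \, \omega$, $p \in J$, span $\fh$, there is a regular
ROC curve that is a twin of $R$ at all the given designs and agrees
with $R$ outside a compact subset of $J$. If $R''$ is continuous and
negative on $(0,1)$, the twin can be taken to be concave.
\end{lemma}

\begin{proof}
Let $S^R(p) = \sum_w S_w(0,p) \, e_{i_1} \cdots e_{i_k}$ and abbreviate
$S = S^R$. Then $S' = S(e_0 + R' e_1)$ and $S \omega S^{-1} = Y \omega$.
The logarithm of such a series is a Lie polynomial (Chen 1957). Hence,
for smooth $\eta$ with compact support in $J$,
\[
\Psi(\eta) = \log \left( S^{R+\eta}(1) \, S^R(1)^{-1} \right)
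\]
is a Lie polynomial. Its linear term cancels, so $\Psi(\eta) \in \fh$.
By variation of constants and integration by parts, the derivative of
$\Psi$ at zero is
\[
\eta \mapsto \int_J \eta' \, S e_1 S^{-1} \dd p = - \int_J \eta \, Y \omega \dd p .
\]
By assumption this map is onto $\fh$. Restrict it to a space of
dimension $\dim \fh + 1$ on which it is still onto. The implicit
function theorem gives arbitrarily small $\eta \neq 0$ in this space
with $\Psi(\eta) = 0$. For such $\eta$ the curve $R + \eta$ retains a
positive first derivative and, if applicable, a negative second
derivative. It is a twin by \eqref{eq:law}.
\end{proof}

We call $R$ {\em holonomic}\/ if $LR = 0$ on $(0,1)$, in the sense of
distributions, for a nonzero linear differential operator $L$ with
polynomial coefficients.

\begin{theorem} \label{thm:holonomic}
Every holonomic ROC curve is identified at the design $(n_0,2)$ for
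some $n_0$. Conversely, a regular ROC curve that is identified at such
a design is holonomic.
\end{theorem}

The proof is in Appendix~\ref{app:general}. The theorem covers the
four-parameter curves with straight edges of Gneiting and Vogel
(2018), $R(p) = \gamma + (1-\gamma) B_{\alpha,\beta}(p/\delta)$, as
these solve $(p (\delta - p) R')' = (\alpha \delta - (\alpha+\beta) p)
R'$. Sums of holonomic functions are holonomic, so it also covers
finite beta mixtures.

\section{Parametric models and exact tests} \label{sec:models}

\subsection{The beta model} \label{sec:beta}

We start from an integrated form of the Stein equation. For $\alpha,
\beta > 0$ let
\[
T_{\alpha,\beta}(p) = \EE \left[ V(1-V) \one\{V \leq p\}
 - (p-V)_+ \, (\alpha - (\alpha+\beta) V) \right].
\]

\begin{lemma} \label{le:Stein}
A ROC curve equals $B_{\alpha,\beta}$ if and only if $\EE V =
\alpha/(\alpha+\beta)$ and $T_{\alpha,\beta} = 0$ almost everywhere on
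$(0,1)$.
\end{lemma}

\begin{proof}
Put $g(q) = \EE[(\alpha - (\alpha+\beta)V) \one\{V \leq q\}]$. The
condition on $T_{\alpha,\beta}$ says that $q(1-q) \dd R(q) = g(q) \dd q$
on $(0,1)$. This holds for $B_{\alpha,\beta}$, since then $q(1-q)R'(q)$
and $g(q)$ vanish at zero and have the same derivative. Conversely, it
implies that $g$ is locally absolutely continuous on $(0,1)$ with $g' =
(\alpha/q - \beta/(1-q)) \, g$, so that $g(q) = c \, q^\alpha
(1-q)^\beta$. Thus $\alpha \, \PP(V=0) = g(0+) = 0$. The condition on
the mean gives $g(1) = 0$, whence $\beta \, \PP(V=1) = g(1-) - g(1) = 0$.
\end{proof}

To eliminate the parameters, define
\[
\Delta(p) = \Var(V) \, \EE \left[ V(1-V) \one\{V \leq p\} \right]
 - \EE[V(1-V)] \, \Cov(V, \min(V,p))
\]
and $D(R) = \int_0^1 \Delta(p)^2 \dd p$. Call $R$ {\em degenerate}\/ if
$V$ is constant or takes only the values 0 and 1. The beta curves and
the degenerate curves together form the weak closure of the beta
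model.

\begin{theorem} \label{thm:char}
We have $D(R) = 0$ if and only if $R$ is a beta curve or degenerate.
\end{theorem}

\begin{proof}
If $R$ is degenerate, both terms of $\Delta$ vanish. Otherwise define
$\alpha, \beta > 0$ by $\alpha + \beta = \EE[V(1-V)] / \Var(V)$ and
$\alpha = (\alpha+\beta) \, \EE V$, which returns the true parameters
if $R$ is a beta curve. As $\Cov(V, \min(V,p)) = \EE[(p-V)_+ (\EE V -
V)]$, we have $\Delta = \Var(V) \, T_{\alpha,\beta}$, and
Lemma~\ref{le:Stein} applies.
\end{proof}

Each factor in $\Delta$ is the probability of a rank event, in that
\begin{align*}
\EE \left[ V(1-V) \one\{V \leq p\} \right] & = \PP(U_1 < V_1 < U_2, \; V_1 \leq p), \\
\Cov(V, \min(V,p)) & = \PP(V_2 < U_3 < V_3, \; V_2 < U_4 < V_3, \; U_4 \leq p),
\end{align*}
and the other two factors arise at $p = 1$. Thus a nondegenerate curve
is a beta curve precisely when {\em a case that falls between two
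controls is distributed like one of two controls that fall between two
cases}.\footnote{The latter distribution is the zero bias transform of
Goldstein and Reinert (1997), up to centering.} Let $E$ be the event
that $U_1 < V_1 < U_2$, $V_2 < U_3 < V_3$, and $V_2 < U_4 < V_3$, and put
\[
\xi = \one_E \left( \one\{V_1 < U_0\} - \one\{U_4 < U_0\} \right).
\]
Then $\EE[\xi \mid U_0] = \Delta(U_0)$. Let $\xi'$ be formed with the
same $U_0$ from four further controls and three further cases. The
product $\xi \xi'$ takes values in $\{-1,0,1\}$ and has mean $D(R)$.
This suggests the following rank test.
\begin{enumerate}
\item Form $m = \min(\lfloor n_0/9 \rfloor, \lfloor n_1/6 \rfloor)$
disjoint blocks of nine controls and six cases, with all roles
assigned at random.
\item Count the blocks $N_+$ with $\xi \xi' = 1$ and the blocks $N$
with $\xi \xi' \neq 0$.
\item With $U$ an independent standard uniform variable, report the
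$p$-value
\[
2^{-N} \bigg( \sum_{j > N_+} \binom{N}{j} + U \binom{N}{N_+} \bigg).
\]
\end{enumerate}

\begin{theorem} \label{thm:test}
Let $n_0 \geq 9$ and $n_1 \geq 6$. Under every beta ROC curve the above
$p$-value is exactly uniform. Under every ROC curve that is neither a
beta curve nor degenerate, the power at any level $\ell \in (0,1)$ is
strictly greater than $\ell$, and it tends to one as $\min(n_0,n_1) \to
\infty$.
\end{theorem}

\begin{proof}
For nondegenerate $R$ the event $E$ has positive probability, and so
does $\xi \xi' \neq 0$. Given $N$, the count $N_+$ is binomial with
success probability
\[
\frac{1}{2} + \frac{D(R)}{2 \, \PP(\xi \xi' \neq 0)} .
\]
By Theorem~\ref{thm:char} this equals $1/2$ for beta curves and exceeds
$1/2$ otherwise. The randomized one-sided sign test is exact, and it is
strictly unbiased if $N \geq 1$. It is also consistent, and $N \to
\infty$ in probability as $m \to \infty$.
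\end{proof}

The degenerate curves have to be excluded. The law of $W$ is weakly
continuous in $R$, so every exact rank test has power $\ell$ at them.

For an individual beta curve, fewer observations suffice.

\begin{theorem} \label{thm:seven}
Every beta ROC curve is identified by five controls and two cases. For
Lebesgue almost all $(\alpha,\beta)$ there is a curve that is a twin of
$B_{\alpha,\beta}$ at every design with $n \leq 6$, and which is concave
if $B_{\alpha,\beta}$ is concave.
\end{theorem}

\begin{proof}
Given $U_0$, the variable
\[
\one\{U_1 < V < U_2, \, V < U_0\}
 - \one\{V < U_2 < U_0\} \left( \alpha - (\alpha+\beta) \one\{U_1 < V\} \right)
\]
has mean $T_{\alpha,\beta}(U_0)$. Two copies that share $U_0$ show that
$\int_0^1 T_{\alpha,\beta}^2 \dd p$ is estimable at $(5,2)$. So is $\EE
V$, and the first claim follows from Lemma~\ref{le:Stein}. The second
claim is proved in Appendix~\ref{app:six}.
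\end{proof}

\subsection{The binormal model} \label{sec:binormal}

A nontrivial exact rank test amounts to a linear relation among the
probabilities \eqref{eq:law} that holds throughout the model. In the
binormal model there is no such relation.

\begin{theorem} \label{thm:complete}
Fix a design. For all but finitely many $\sigma > 0$, including all
transcendental $\sigma$, the $\binom{n}{n_1}$ functions $\mu \mapsto
\PP_{\mu,\sigma}(W = w)$ are linearly independent on every open
interval. In particular, the empirical ROC curve is a complete
statistic in the two-parameter binormal model.
\end{theorem}

The proof in Appendix~\ref{app:complete} rests on the observation that
differentiation with respect to $\mu$ pools adjacent observations.
Each pooling step contributes a Gaussian factor, whose variance
reveals which kinds of blocks have been pooled. Lemma~\ref{le:Gauss}
then isolates any prescribed sequence of steps.

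One consequence is that the empirical area under the curve is the only
function of $W$ that is unbiased for the true area throughout the
binormal model. For testing, one might hope to do better by using the
marker values themselves. In Appendix~\ref{app:raw} we use Ramsey's
theorem to rule this out.

\begin{theorem} \label{thm:raw}
Fix a design, and let $\psi$ be a bounded Borel function of the two
samples. If $\EE \psi = 0$ for every continuous pair $(F_0,F_1)$ with a
binormal ROC curve, then $\EE \psi = 0$ for every continuous pair.
\end{theorem}

\begin{corollary} \label{cor:trivial}
At every design, every exact test and every unbiased test of the
two-parameter binormal model is trivial. A $p$-value that is uniform
throughout this model is uniform under every continuous pair.
\end{corollary}

\begin{proof}
For an exact test, apply Theorem~\ref{thm:raw} to its critical function
minus $\ell$. This also gives the claim on $p$-values. An unbiased test
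is exact, because a small local perturbation of $R$ shows that every
pair in the hypothesis is a total variation limit of pairs outside it.
\end{proof}

The {\em concave}\/ binormal model has $\sigma = 1$, which is an
exceptional value in Theorem~\ref{thm:complete} if $n_0, n_1 \geq 2$, as
we see in Section~\ref{sec:examples}. Still, it admits no analogue of
Theorem~\ref{thm:test} or Theorem~\ref{thm:seven}.

\begin{theorem} \label{thm:twins}
At every design, every binormal ROC curve other than the diagonal has
a regular twin that is not binormal, and which is concave if the given
curve is. Hence no rank test of the concave binormal model at level
$\ell$ has power greater than $\ell$ at all regular concave
alternatives.
\end{theorem}

\begin{proof}
The functions $x \mapsto S_w(0,\Phi(x))$ are iterated integrals of the
distinct normal densities $\varphi(x)$ and $\sigma \varphi(\mu + \sigma
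x)$. If a linear functional $\lambda$ on $\fh$ annihilates all $Y(p) \,
\omega$, then $\lambda(\ad_w \omega) = 0$ for all $w$ by
Lemma~\ref{le:Gauss}(a), so that $\lambda = 0$. Lemma~\ref{le:twin}
yields the twin. It agrees with $R$ near zero, so it is not analytic on
$(0,1)$ and hence not binormal.
\end{proof}

\section{Examples} \label{sec:examples}

Concave binormal curves are symmetric about the anti-diagonal. This
reflection reverses a word and exchanges its letters, so that
\[
\PP(W = 0110) = \PP(W = 1001)
\]
at the design $(2,2)$. By Theorem~\ref{thm:complete} the identity fails
for some binormal curve with $\sigma \neq 1$. A randomized sign test
based on $\one\{W = 0110\} - \one\{W = 1001\}$ is therefore a nontrivial
exact test of the concave binormal model. Using the product of two
independent copies instead makes it unbiased. However, it is blind to
all symmetric alternatives.

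Next consider $R(p) = \gamma + (1-\gamma) p$ with $0 < \gamma < 1$, a
concave curve with a vertical straight edge. Here $V$ is zero with
probability $\gamma$ and uniform otherwise, and we find that
\[
\Delta(p) = - \frac{\gamma (1-\gamma)^2}{12} \, p (1-p)^2,
\qquad
D(R) = \frac{\gamma^2 (1-\gamma)^4}{15120} .
\]
The test of Theorem~\ref{thm:test} thus has power above its level
against every such edge. On the other hand, $D(R) < 2 \cdot 10^{-6}$.
The construction settles the question of existence, but we do not
propose it as a substitute for Monte Carlo tests at customary sample
sizes.

\section{Discussion} \label{sec:discussion}

The beta model was introduced for its flexibility under the constraint
of concavity. It turns out to have a structural property as well, in
that it is cut out by a rank identity on fifteen observations, up to
degenerate limits. The binormal model satisfies no rank identity at
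all, other than those that hold for every ROC curve. Inexact
calibration is therefore unavoidable for any nontrivial test of
binormality.

Our results concern continuous markers and fixed sample sizes.
Corollary~\ref{cor:trivial} does not exclude valid conservative tests,
which are necessarily biased if they are nontrivial and of size $\ell$.
Nor does it bound the calibration error from below, and this error may
well be negligible in practice.

We do not know whether $\sigma = 1$ is the only exceptional value in
Theorem~\ref{thm:complete}, or whether symmetry accounts for all linear
relations at this value. The smallest design for which a test as in
Theorem~\ref{thm:test} exists also remains to be found.

\appendix

\section{Appendix: Proofs} \label{app}

\subsection{Iterated integrals and holonomic curves} \label{app:general}

\begin{proof}[Proof of Lemma~\ref{le:Gauss}]
(a) All functions involved are analytic, so the choice of the interval
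is immaterial. By Theorem 1 of Deneufch\^atel et al.~(2011), the $I_w$
are linearly independent over the differential field $K = \real(x, g_1,
\ldots, g_m)$ if and only if no nontrivial real linear combination of
the $g_j$ has an antiderivative in $K$.

A nonzero polynomial in $x, g_1, \ldots, g_m$ is a finite sum of
polynomials times exponentials of quadratics, one of which dominates
as $x \to \infty$. Hence every nonzero element of $K$ has the form
\[
r(x) \, e^{q(x)} \left( 1 + O(e^{-cx}) \right)
\]
with $r$ rational, $q$ a polynomial, and $c > 0$. Suppose that a
nontrivial combination $\sum_j a_j \int_x^\infty g_j$ belongs to $K$. One
of its terms dominates the others by an exponential factor, so the
Mills ratio of that term has the displayed form. As the ratio is of
order $1/x$, the polynomial $q$ is constant. After an affine change of
variable, the asymptotic series $\sum_k (-1)^k (2k-1)!! \, x^{-2k-1}$ of
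the Mills ratio is then the Laurent series of a rational function at
infinity. This is impossible, because the series diverges.

(b) Let $I_w(x_0) = 0$ for nonempty $w$, where $x_0$ is any point of the
interval. Picard iteration gives the finite sum $X(x) = \sum I_{j_1
\cdots j_r}(x) \, D_{j_r} \cdots D_{j_1} X(x_0)$, and (a) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holonomic}]
Let $\partial$ denote differentiation and $\mathcal{I}$ integration from
zero. Suppose that $LR = 0$, and write $L = \sum_{j \leq m} \partial^j
b_j$ with polynomials $b_j$ and $b_m \neq 0$. A bounded function $Q$
solves $LQ = 0$ if and only if $T_Q = \sum_j \mathcal{I}^{m-j}(b_j Q)$ is
almost everywhere a polynomial of degree less than $m$. As a functional
of the ROC curve $Q$, the difference $T_Q - T_R$ is of the form
\eqref{eq:T}. Thus $\int_0^1 (T_Q - T_R)^2 \dd p$ is estimable at some
design $(n_0,2)$, and every twin $Q$ at this design solves $LQ = 0$.

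Between consecutive zeros of $b_m$ the solutions are classical, so the
bounded solutions form a space of finite dimension. Finitely many of
the moments $\int_0^1 p^j Q(p) \dd p$ therefore separate its elements.
These moments are estimable with one case, so no twin exists if $n_0$
is large.

Conversely, let $R$ be regular and identified at $(n_0,2)$. By
Lemma~\ref{le:twin} there is a functional $\lambda \neq 0$ on $\fh$ with
$\sum_w \lambda(\ad_w \omega) S_w(0,p) = 0$ on $(0,1)$. Here $\ad_w \omega
= 0$ if $w$ contains more than one letter 1. Since
\[
S_{0^i}(0,p) = \frac{p^i}{i!}, \qquad
S_{0^i 1 0^j}(0,p) = \int_0^p \frac{q^i (p-q)^j}{i! \, j!} \dd R(q),
\]
we obtain $P(p) + \int_0^p k(p,q) \dd R(q) = 0$ with polynomials $P$ and
$k$ that are not both zero. Hence $k \neq 0$. Expanding $k(p,q) =
\sum_{j \leq m} a_j(p) (p-q)^j / j!$ yields $P + \sum_j a_j \mathcal{I}^j R
= 0$. Differentiating until $P$ disappears, we find a nonzero operator
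$L$ with $L \mathcal{I}^m R = 0$. The differential operators with
polynomial coefficients form a Noetherian domain (Coutinho 1995), so
any two nonzero ones have a nonzero common left multiple. If $M
\partial^m = NL \neq 0$, then $MR = 0$.
\end{proof}

\subsection{Completeness of the empirical ROC curve} \label{app:complete}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Put $s = \sigma^2$ and $t = -\mu/\sigma$. After applying $\Phi^{-1}$,
controls are standard normal, and cases are normal with mean $t$ and
variance $1/s$.

\smallskip
{\em Step 1: Pooling.} A {\em type}\/ is a nonzero pair $u = (a,b)$ of
nonnegative integers. It stands for a block of $a$ controls and $b$
cases, and has size $a + b$. Let $\tau_u = a + bs$ and $m_u = bs/\tau_u$,
and let $f_u$ be the normal density with mean $t m_u$ and variance
$1/\tau_u$. Then $f_u f_v$ is proportional to $f_{u+v}$. For independent
variables $Z_i$ with densities $f_{u_i}$, let
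\[
G_{u_1, \ldots, u_k}(t) = \PP(Z_1 < \cdots < Z_k) > 0 .
\]
If all types have size one, this is the probability of the
corresponding word, divided by $n_0! \, n_1!$.

We differentiate in the spirit of Plackett (1954). The centered
differences $Z_i - Z_{i+1}$ have a nondegenerate joint law that is free
of $t$, and $G$ is its CDF at the point with coordinates $t
(m_{u_{i+1}} - m_{u_i})$. Given $Z_i - Z_{i+1} = 0$, the common value has
density $f_{u_i + u_{i+1}}$. The chain rule thus yields
\begin{equation} \label{eq:pool}
G_{u_1, \ldots, u_k}'(t) = \sum_{i=1}^{k-1} \kappa_{u_i,u_{i+1}} \,
\varphi(\kappa_{u_i,u_{i+1}} t) \; G_{u_1, \ldots, u_i + u_{i+1}, \ldots, u_k}(t),
\end{equation}
where, for $u = (a,b)$ and $v = (a',b')$,
\[
\kappa_{u,v} = \frac{m_v - m_u}{\sqrt{1/\tau_u + 1/\tau_v}}
 = \frac{s \, (ab' - a'b)}{\sqrt{\tau_u \tau_v \tau_{u+v}}} = - \kappa_{v,u} .
\]
Call $(u,v)$ {\em admissible}\/ if $ab' - a'b > 0$ and $u + v \leq
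(n_0,n_1)$ componentwise.

Introduce a noncommuting symbol $e_u$ for each type, with the {\em
letters}\/ $e_0 = e_{(1,0)}$ and $e_1 = e_{(0,1)}$, and put
\[
X(t) = \sum_{k=1}^n \; \sum_{u_1 + \cdots + u_k = (n_0,n_1)}
G_{u_1, \ldots, u_k}(t) \; e_{u_1} \cdots e_{u_k} .
\]
Let $D_{u,v}$ be the derivation that sends $e_{u+v}$ to $[e_u,e_v]$ and
all other symbols to zero. Then \eqref{eq:pool} reads
\begin{equation} \label{eq:X}
X'(t) = \sum_{(u,v) \text{ admissible}} \kappa_{u,v} \, \varphi(\kappa_{u,v} t) \; D_{u,v} X(t).
\end{equation}
Each $D_{u,v}$ preserves the total type and lengthens monomials by one
symbol. Products of $n$ of them therefore vanish on the space of total
type $(n_0,n_1)$.

\smallskip
{\em Step 2: Separating the pooling steps.} For an admissible pair,
\[
s^2 / \kappa_{u,v}^2 = \tau_u \tau_{u+v} \tau_v / (ab' - a'b)^2
\]
is a polynomial in $s$ with rational coefficients, and this polynomial
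determines $(u,v)$. Indeed, when it is homogenized to a cubic form, its
three linear factors give the directions of $u$, $u+v$, and $v$, in
order of increasing slope. These directions determine $(u,v)$ up to a
common factor $c > 0$, and such a factor divides the polynomial by $c$.
Hence the normal densities in \eqref{eq:X} are distinct, except for
finitely many algebraic values of $s$. We exclude these values.

Suppose that $\sum_w h(w) \PP_{\mu,\sigma}(W = w) = 0$ for $\mu$ in an
open interval. View $h$ as a linear functional on the monomials of
total type $(n_0,n_1)$, with value zero on those having fewer than $n$
symbols. Then $h(X(t)) = 0$ on an interval. Fix $t$ in it. By
Lemma~\ref{le:Gauss}(b),
\begin{equation} \label{eq:kill}
h(\mathcal{D} X(t)) = 0 \quad \text{for every product $\mathcal{D}$ of admissible $D_{u,v}$,}
\end{equation}
including the empty product.

\smallskip
{\em Step 3: Induction.} A {\em comb}\/ of size $r$ is a letter if $r =
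1$, and otherwise a bracket
\[
L = [ \cdots [[e_{i_1},e_{i_2}],e_{i_3}], \ldots, e_{i_r}]
\quad \text{with } i_1 = 0, \ i_2 = 1 .
\]
By the Jacobi identity, combs span the Lie polynomials in $e_0$ and
$e_1$. We show by induction on $k$ that $h(L_1 \cdots L_k) = 0$ for all
combs $L_1, \ldots, L_k$ of total type $(n_0,n_1)$. For $k = n$ this says
that $h = 0$.

Exchanging two adjacent factors changes the product by a linear
combination of products of $k-1$ combs. By the induction hypothesis,
which is not needed for $k = 1$, the value $h(L_1 \cdots L_k)$ does not
depend on the order of the factors. We arrange them by nonincreasing
size.

For a comb $L$ as above and $2 \leq j \leq r$, let $v_j$ be the type of
$i_1 \cdots i_j$, and let $v_1 = (1,0)$. Let $D^{(j)}$ be the derivation
that sends $e_{v_j}$ to $[e_{v_{j-1}}, e_{i_j}]$ and all other symbols to
zero. The type $v_{j-1}$ is not parallel to that of the letter $i_j$,
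so $D^{(j)}$ is an admissible $D_{u,v}$ up to sign. Put $D_L = D^{(2)}
\cdots D^{(r)}$, which is the identity if $r = 1$, and $\mathcal{D} =
D_{L_1} \cdots D_{L_k}$. This is a product of $n-k$ derivations, so only
the monomials of $X(t)$ with $k$ symbols contribute to \eqref{eq:kill}.

Apply $\mathcal{D}$ to such a monomial and expand by the Leibniz rule,
keeping brackets intact. Every derivation splits one symbol in two, so
every term is a product of $k$ bracket expressions in $n$ letters. Read
the construction of a term backwards. It starts from $n$ letters and
pools blocks of the types prescribed by $D_{L_1}$, then by $D_{L_2}$,
and so on. The first step of $D_{L_i}$ pools two letters. Each later
step pools a letter with a block whose size is at least two and less
than the size of $L_i$. The blocks completed earlier are at least as
large as $L_i$, so the block in question must be the one under
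construction.

It follows that every term is a product of $L_1, \ldots, L_k$ in some
order. At least one term occurs, namely from the monomial that lists
the types of $L_1, \ldots, L_k$. All coefficients of $X(t)$ are positive,
so $h(\mathcal{D} X(t))$ is a positive multiple of $h(L_1 \cdots L_k)$. By
\eqref{eq:kill} the latter vanishes.
\end{proof}

\subsection{Tests that use the marker values} \label{app:raw}

We first extend Theorem~\ref{thm:complete} to curves that are cut into
pieces. A {\em $k$-splitting}\/ is a tuple $\mathbf{w} = (w_1, \ldots,
w_k)$ of possibly empty words with $n_0$ zeros and $n_1$ ones in total.

\begin{lemma} \label{le:cut}
Let $n_0, n_1 \geq 0$, and let $h$ be a function on the $k$-splittings
such that
\begin{equation} \label{eq:cut}
\sum_{\mathbf{w}} h(\mathbf{w}) \prod_{i=1}^k S_{w_i}(p_{i-1},p_i) = 0
\end{equation}
for all binormal curves with $\mu > 0$ and all $0 = p_0 < p_1 < \cdots <
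p_k = 1$. Then $h = 0$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n = 0$ being obvious. Let $1 \leq j <
k$ and vary $x = \Phi^{-1}(p_j)$. With $g_0(x) = \varphi(x)$ and $g_1(x) =
\sigma \varphi(\mu + \sigma x)$,
\[
\partial_x S_{ui}(p_{j-1},p_j) = g_i \, S_u(p_{j-1},p_j), \qquad
\partial_x S_{iv}(p_j,p_{j+1}) = - g_i \, S_v(p_j,p_{j+1}) .
\]
The vector of all products of total length at most $n$ thus solves a
system as in Lemma~\ref{le:Gauss}(b). Hence the coefficients of $g_0$
and $g_1$ in the derivative of \eqref{eq:cut} vanish separately. Each is
a relation of the form \eqref{eq:cut} with one letter less, and with
coefficients
\[
h(\ldots, ui, v, \ldots) - h(\ldots, u, iv, \ldots).
\]
These vanish by the induction hypothesis, so $h(\mathbf{w})$ depends on
the concatenation $w = w_1 \cdots w_k$ only. By \eqref{eq:Chen}, the
relation becomes $\sum_w h(w) S_w(0,1) = 0$. If $n_0 n_1 = 0$ there is a
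single word, and otherwise Theorem~\ref{thm:complete} applies. In either
case $h = 0$.
\end{proof}

We also use the product Ramsey theorem (Graham et al.~1990, Section
5.1). Given $M$, $r_1, \ldots, r_n$, and a number of colors, there is an
$N$ with the following property. If the ways of choosing $r_i$ elements
from the $i$-th of $n$ sets of size $N$ are colored, then these sets
have subsets of size $M$ on which the coloring is constant.

\begin{proof}[Proof of Theorem~\ref{thm:raw}]
We may assume that $\psi$ is symmetric within each sample. Fix a
continuous pair $(F_0,F_1)$, let $F = (F_0 + F_1)/2$, and write marker
values as $F^{-1}(1-t)$ with $t \in (0,1)$. This substitution is strictly
decreasing, and $F_0$ and $F_1$ are the images of absolutely continuous
laws on the $t$-scale. Let $\psi_w(t)$ be the value of $\psi$ when the
pooled sample is $t = (t_1 < \cdots < t_n)$ and its labels form the word
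$w$. By assumption, $\psi$ has mean zero whenever controls and cases
have CDFs $C$ and $R \circ C$ on the $t$-scale, with $C$ continuous and
$R$ binormal. It suffices to show that $\psi_w(t) = 0$ for all $w$ at
every common Lebesgue point $t$ of the functions $\psi_w$.

Fix such a point, and an integer $M \geq n$. Draw a cluster of $N$
independent uniform points within distance $\delta$ of each $t_i$.
Almost surely, all increasing $n$-tuples of these points are common
Lebesgue points. For given $N$ and small $\delta$ the clusters lie in
disjoint intervals, and with positive probability
\begin{equation} \label{eq:near}
|\psi_w(x) - \psi_w(t)| \leq 1/M
\end{equation}
for all $w$ and all tuples $x$ with one point from each cluster. Fix
clusters with these properties.

For each $n$-splitting $\mathbf{w}$, with concatenation $w$, color the
tuples $x$ that have $|w_i|$ points in the $i$-th cluster by $\lfloor M
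\psi_w(x) \rfloor / M$. Let $N$ be large enough, in terms of $M$, $n$, and
$\sup |\psi|$, for the product Ramsey theorem to be applied to these
finitely many colorings in turn. We obtain subsets $A_1, \ldots, A_n$ of
the clusters, each of size $M$, on which the coloring for $\mathbf{w}$
has a constant value $h_M(\mathbf{w})$. The functions $h_M$ are uniformly
bounded, so they converge to some $h$ along a subsequence.

Now take a binormal curve $R$ and $0 = p_0 < \cdots < p_n = 1$. Let $C$
spread mass $(p_i - p_{i-1})/M$ uniformly over the
$\varepsilon$-neighborhood of each point of $A_i$, and sample from $C$
and $R \circ C$. For small $\varepsilon$, the probability that the
observations near $A_1, \ldots, A_n$ form the words $w_1, \ldots, w_n$ is
$n_0! \, n_1! \prod_i S_{w_i}(p_{i-1},p_i)$. The probability $\rho_M$ that
two observations share a neighborhood does not depend on $\varepsilon$,
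and $\rho_M \to 0$ as $M \to \infty$ because $R$ is uniformly continuous.

Given that the observations occupy specified distinct neighborhoods,
their rescaled positions have an absolutely continuous law that is
free of $\varepsilon$. By the Lebesgue point property, the conditional
mean of $\psi$ tends to its value at the centers as $\varepsilon \to 0$.
Since $\psi$ has mean zero,
\[
\bigg| \, n_0! \, n_1! \sum_{\mathbf{w}} h_M(\mathbf{w}) \prod_{i=1}^n S_{w_i}(p_{i-1},p_i) \bigg|
\leq \frac{1}{M} + (2 \sup |\psi| + 1) \, \rho_M .
\]
Therefore $h$ satisfies \eqref{eq:cut}, and $h = 0$ by Lemma~\ref{le:cut}.
For the splitting of $w$ into single letters, \eqref{eq:near} shows that
$h(\mathbf{w}) = \psi_w(t)$. Hence $\psi_w(t) = 0$.
\end{proof}

\subsection{Six observations do not suffice} \label{app:six}

\begin{proof}[Proof of the second claim in Theorem~\ref{thm:seven}]
We verify the spanning condition of Lemma~\ref{le:twin} for the designs
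with $n \leq 6$ and $J = (1/4,3/4)$. The statement on concavity then
follows, because $R''/R' = (\alpha-1)/p - (\beta-1)/(1-p)$ is negative
for every concave beta curve other than the diagonal.

Invertible solutions of \eqref{eq:Y} differ by a constant left factor,
so any of them can be used. Take $Y(1/2)$ to be the identity. The Gram
determinant in $L_2(J)$ of the coordinates of $Y \omega$ is real analytic
in $(\alpha,\beta)$. It thus vanishes on a null set only, provided that
the condition holds for one parameter value. The condition is
unaffected by affine rescaling of the horizontal axis, which amounts
to rescaling $e_0$. It also persists under small uniform changes of
$R'$ on a compact interval. Now $B_{\alpha,\alpha}(1/2 + x/\sqrt{8\alpha})
\to \Phi(x)$ as $\alpha \to \infty$, with locally uniform convergence of
the derivatives. So it suffices to verify the condition for the curve
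$y = \Phi(x)$ on $(-1,1)$.

For this curve take $Y = \sum_{|w| \leq 4} S_w \ad_w$, where now $S_{w0}' =
S_w$, $S_{w1}' = \varphi S_w$, $S_{0^k} = x^k/k!$, and all other $S_w$
vanish at $-\infty$. Suppose that $\lambda$ annihilates $Y \omega$, and put
$c_w = \lambda(\ad_w \omega)$, so that $\sum_w c_w S_w = 0$. The identity
$[\omega,\omega] = 0$ gives $c_{u01} = c_{u10}$ for all $u$. The identities
$[\ad_i \omega, \ad_j \omega] + [\ad_j \omega, \ad_i \omega] = 0$ give
\begin{gather*}
c_{0010} - 2 c_{0100} + c_{1000} = 0, \qquad c_{1101} - 2 c_{1011} + c_{0111} = 0, \\
c_{0011} - c_{1100} = 3 \, (c_{0101} - c_{1010}).
\end{gather*}
These are ten independent constraints on 31 coefficients. Fifteen
solutions are given by the sums of all words with $a$ zeros and $b$
ones, where $a + b \leq 4$. They yield the functions $x^a \Phi^b / (a! \,
b!)$. A basis is completed by the six combinations below. With $H_1 =
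\int_{-\infty}^x \varphi^2$ and $H_2 = \int_{-\infty}^x \varphi^2 \Phi$, and
modulo polynomials in $x$ and $\Phi$, they are
\begin{align*}
S_{100} & \equiv x \varphi / 2, &
S_{0100} + 2 S_{1000} & \equiv (x^2 - 1) \varphi / 3, \\
S_{011} & \equiv - H_1, &
S_{1011} + 2 S_{0111} & \equiv - H_2, \\
S_{0011} + S_{1100} & \equiv x \varphi \Phi / 2 - x H_1, &
3 S_{0011} + S_{0101} + S_{0110} & \equiv \varphi^2 / 4 - x H_1 .
\end{align*}
These formulas follow from the next ones, each of which can be checked
by differentiation:
\begin{gather*}
S_{01} = - \varphi, \quad S_{10} = x \Phi + \varphi = - S_{0100}, \quad
S_{010} = - \Phi, \quad S_{001} = (\Phi - x \varphi)/2, \\
S_{100} = ((x^2+1) \Phi + x \varphi)/2, \quad
S_{1000} = ((x^3+3x) \Phi + (x^2+2) \varphi)/6, \\
S_{011} = - H_1, \quad S_{101} = 2 H_1 - \varphi \Phi, \quad
S_{110} = x \Phi^2/2 + \varphi \Phi - H_1, \\
S_{0011} = (\Phi^2 + \varphi^2)/4, \quad S_{0101} = - \Phi^2/2, \quad
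S_{0110} = - x H_1 - \varphi^2/2, \\
S_{1100} = (x^2+1) \Phi^2/4 + x \varphi \Phi/2 - \varphi^2/4 - x H_1 .
\end{gather*}
By Lemma~\ref{le:Gauss}(a), applied to $\varphi$ and $2 \sqrt{\pi} \,
\varphi^2$, the powers of $\Phi$ together with $H_1$ and $H_2$ are
linearly independent over $\real(x,\varphi)$. Comparing the coefficients
of $H_2$, of the positive powers of $\Phi$, of $H_1$, and of 1, in this
order, shows that the 21 functions are linearly independent over
$\real$. Hence all $c_w$ vanish, and $\lambda = 0$.
\end{proof}

\section*{References}

\begin{list}{}{\itemsep 0mm \parsep 1mm \itemindent -7mm \leftmargin 7mm}

\item Chen, K.-T.~(1957). Integration of paths, geometric invariants
and a generalized Baker--Hausdorff formula. {\em Annals of
Mathematics}, {\bf 65}, 163--178.

\item Coutinho, S.~C.~(1995). {\em A Primer of Algebraic D-Modules}.
Cambridge University Press, Cambridge.

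\item Deneufch\^atel, M., Duchamp, G.~H.~E., Hoang Ngoc Minh, V.~and
Solomon, A.~I.~(2011). Independence of hyperlogarithms over function
fields via algebraic combinatorics. arXiv:1101.4497.

\item Ebner, B.~and Liebenberg, S.~C.~(2021). On a new test of fit to
the beta distribution. {\em Stat}, {\bf 10}, e341.

\item Gneiting, T.~and Vogel, P.~(2018). Receiver operating
characteristic (ROC) curves. arXiv:1809.04808.

\item Goldstein, L.~and Reinert, G.~(1997). Stein's method and the zero
bias transformation with application to simple random sampling. {\em
Annals of Applied Probability}, {\bf 7}, 935--952.

\item Goldstein, L.~and Reinert, G.~(2013). Stein's method for the beta
distribution and the P\'olya--Eggenberger urn. {\em Journal of Applied
Probability}, {\bf 50}, 1187--1205.

\item Graham, R.~L., Rothschild, B.~L.~and Spencer, J.~H.~(1990). {\em
Ramsey Theory}, second edition. Wiley, New York.

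\item Hakavuori, E.~(2020). ODE trajectories as abnormal curves in
Carnot groups. arXiv:2006.09783.

\item H\`an, H., Kiwi, M.~and Pavez-Sign\'e, M.~(2021). Quasi-random
words and limits of word sequences. {\em European Journal of
Combinatorics}, {\bf 98}, 103403.

\item Kenyon, R.~(2026). Patterns in sequences. arXiv:2601.04078.

\item Le Donne, E., Leonardi, G.~P., Monti, R.~and Vittone, D.~(2013).
Extremal curves in nilpotent Lie groups. {\em Geometric and Functional
Analysis}, {\bf 23}, 1371--1401.

\item Lehmann, E.~L.~(1951). Consistency and unbiasedness of certain
nonparametric tests. {\em Annals of Mathematical Statistics}, {\bf 22},
165--179.

\item Mattner, L.~(1996). Complete order statistics in parametric
models. {\em Annals of Statistics}, {\bf 24}, 1265--1282.

\item Plackett, R.~L.~(1954). A reduction formula for normal
multivariate integrals. {\em Biometrika}, {\bf 41}, 351--360.

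\item Prei{\ss}, R.~(2023). An algebraic geometry of paths via the
iterated-integrals signature. arXiv:2311.17886.

\end{list}

\end{document}
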